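\documentclass[11pt,reqno]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathbf D}
\newcommand{\Z}{\mathbf Z}
\newcommand{\bE}{\mathbf E}
\newcommand{\bF}{\mathbf F}
\newcommand{\bG}{\mathbf G}
\newcommand{\bH}{\mathbf H}
\newcommand{\bM}{\mathbf M}
\newcommand{\bT}{\mathbf T}
\newcommand{\bY}{\mathbf Y}
\newcommand{\nn}{\mathfrak n}
\newcommand{\Risk}{\mathfrak R_N}
\newcommand{\sC}{\mathsf C}
\newcommand{\sV}{\mathsf V}
\newcommand{\sP}{\mathsf P}
\newcommand{\gin}{\gamma_{\rm in}}
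\newcommand{\gout}{\gamma_{\rm out}}
\newcommand{\gal}{\gamma_{\rm al}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\idea}[2]{\begin{center}\fbox{\parbox{0.9\linewidth}{\centering\textbf{Idea #1.} #2}}\end{center}}

\title{Exact Minimax Risk for Learning Linear Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider learning a bounded linear operator between Sobolev spaces from $N$ noisy Gaussian input--output pairs, with error measured in a Sobolev operator norm. The minimax risk was known up to powers of $\log N$, for inputs in the domain of the operator. Throughout that range we determine it up to a factor $1+o(1)$, and we attain it with one estimator that knows neither the class nor the loss. A factor $\sqrt{\log N}$ appears exactly on the boundary of the parametric regime. In the nonparametric regime the constant solves a matrix variational problem, and we characterize when it equals Pinsker's constant. We also find the exact order of the risk for all rougher inputs for which the model is defined. There the exponent has a fourth term, caused by aliasing.
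\end{abstract}

\section{Introduction}

Many tasks in scientific computing require a map between function spaces to be inferred from examples. In the basic linear version of the problem, the examples satisfy
\begin{equation}\label{eq:model}
f_i=\A u_i+w_i,\qquad u_i\sim\mathcal{GP}(0,(I-\Delta)^{-r_1}),\quad w_i\sim\mathcal{GP}(0,(I-\Delta)^{-r_2}),\quad 1\le i\le N,
\end{equation}
where the $u_i$ and $w_i$ are independent fields on the torus $\mathbb T^d$. The operator is known to lie in $\mathcal O(s,s',R):=\{\A:\|\A\|_{H^s\to H^{-s'}}\le R\}$. For $t>s$ and $t'>s'$, the best achievable accuracy is
\[
\Risk:=\inf_{\widehat\A}\sup_{\A\in\mathcal O(s,s',R)}\E\,\|\widehat\A-\A\|_{H^t\to H^{-t'}} .
\]
Assuming $r_1-s>d/2$, Chen and Sanz-Alonso \cite[Theorem 2.1 and Appendix A.4]{CS} proved that
\begin{equation}\label{eq:known}
N^{-\gamma}\lesssim\Risk\lesssim N^{-\gamma}(\log N)^{3/2},\qquad
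\gamma=\min\Big\{\frac12,\frac{t-s}{2(r_1-s)+d},\frac{t'-s'}{(2(-r_2-s')+d)_+}\Big\}.
\end{equation}

Our first result, Theorem~\ref{thm:order}, closes the logarithmic gap and weakens the assumption to $r_1\ge s$, which is the largest range in which the model is defined. The lower bound in \eqref{eq:known} has the right order except at critical parameters, where the order is $\sqrt{\log N/N}$. In the enlarged range, the minimum acquires the additional term $(t'-s')/(d-2(r_1-s))_+$.

Our second result, Theorem~\ref{thm:exact}, gives the exact asymptotic constant for every choice of parameters covered by \eqref{eq:known}, and for part of the enlarged range. In the setting of \eqref{eq:known}, the constant is attained by an estimator that does not depend on $s,s',t,t',R$. One might expect the nonparametric constant to be Pinsker's constant for the lowest-frequency row or column of the operator. Theorem~\ref{thm:pinsker} shows that this can fail, and says exactly when.

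Section~\ref{sec:main} states the results and Section~\ref{sec:ideas} explains the ideas behind them. Section~\ref{sec:risk} proves the upper and lower bounds, and Section~\ref{sec:constant} studies the constant. Supporting estimates are proved in Appendix~\ref{app}.

\subsection{Related work}

The closest work is \cite{CS}. From it we take the formulation of the problem, the two-sided block decomposition with its bias--variance region, and the observation that thin strips of the matrix determine the exponent. Chen, Li and Sanz-Alonso \cite{CLS} study the same model in spectral coordinates and construct a hierarchical prior that adapts to $(s,s')$. They also assume $r_1-s>d/2$, and their rates hold up to logarithmic factors. Theorem~\ref{thm:exact} shows that, for point estimation, adaptation costs nothing even at the level of the constant. Other classes and losses for linear operators are treated in \cite{dH,JLBY,MMS}.

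Exact asymptotics over ellipsoids, and their proof by Gaussian priors, go back to Pinsker \cite{P}. Sharp adaptation by shrinkage on slowly growing blocks is due to \cite{EP}; see also \cite{CT}. Matsuda \cite{M} extended this theory to vector-valued sequences by applying the Efron--Morris rule \cite{EM} blockwise, and we borrow that device. His results concern fixed output dimension, an ellipsoid and quadratic loss. Here both dimensions are infinite, and the constraint and the loss are operator norms. We therefore need a pathwise counterpart of his oracle inequality, and the resulting constant is different. We also use thresholding of blocks by their spectral norm, as Cai and Yuan \cite{CY} did for covariance matrices. Finally, the principle that many weakly excited covariates act as extra noise is familiar from overparametrized regression \cite{AL,BLLT}. It underlies our lower bound for rough inputs.

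\subsection{Notation}

Let $(\varphi_k)_{k\ge1}$ be a real orthonormal eigenbasis of $I-\Delta$ on $\mathbb T^d=(\mathbb R/\mathbb Z)^d$, with eigenvalues $\lambda_k^2$, where $1=\lambda_1\le\lambda_2\le\cdots$. Counting lattice points gives
\[
\lambda_k\sim(k/\omega)^{1/d},\qquad \omega:=(2\pi)^{-d}\,\mathrm{vol}\{x\in\mathbb R^d:|x|\le1\}.
\]
We use the norms $\|h\|_{H^\alpha}=\|(I-\Delta)^{\alpha/2}h\|_{L^2}$ and the measure $\mu$ on $(0,\infty)$ with $\mu((0,x])=\omega x^d$.

Put $[p]=\{1,\dots,p\}$ and $\D=\mathrm{diag}(\lambda_k)$. The restrictions of $\D$ to a set $K$ and to $[p]$ are $\D_K$ and $\D_p$. For $j\ge0$, scale $j$ is the set $\Lambda_j=\{k:2^{jd}\le k<2^{(j+1)d}\}$, on which $\lambda_k\asymp2^j$. We write $X_{I,K}$ for a submatrix, padded with zeros when needed, and $X_{(j',j)}:=X_{\Lambda_{j'},\Lambda_j}$. Rows correspond to outputs. The operator norm is $\|\cdot\|$, and $\preceq$ is the Loewner order. For $U\succeq0$ let
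\[
\phi(U):=U(I+U)^{-1}.
\]
Note that $\|\phi(U)\|\le\min\{1,\|U\|\}$ and that $\phi(\theta U)\preceq\theta\phi(U)$ for $\theta\ge1$. The letter $G$ denotes a matrix of independent standard Gaussians, with size given by the context. We set $x/0=+\infty$ for $x>0$. The sample size is always taken large. Implicit constants, constants $C$ and $o(1)$ terms may depend on $d,s,s',t,t',r_1,r_2,R$, but not on $\A$.

\section{Main results}\label{sec:main}

Throughout, $R>0$, $t>s$, $t'>s'$ and $r_1\ge s$. We interpret \eqref{eq:model} coefficientwise, through
\[
\langle\A u_i,\varphi_k\rangle:=\sum_l\langle\A\varphi_l,\varphi_k\rangle\langle u_i,\varphi_l\rangle .
\]
For $r_1\ge s$ the variances are summable, so the series converges almost surely. For $r_1-s>d/2$ this is the usual definition. For $r_1<s$ the series diverges for some operators in the class.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
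\begin{tabular}{|l|c|c|}\hline
&\textbf{Input side}&\textbf{Output side}\\\hline
Gap between loss and class&$a=t-s$&$a'=t'-s'$\\\hline
Ill-posedness&$c=r_1-s$&$c'=-r_2-s'$\\\hline
Growth of the variance&$\rho=2c+d$&$\rho'=2c'+d$\\\hline
\end{tabular}
\caption{Reduced parameters.}\label{tab}
\end{table}

With the parameters of Table~\ref{tab}, define
\[
\gin=\frac a\rho,\quad \gout=\frac{a'}{(\rho')_+},\quad \gal=\frac{a'}{(d-2c)_+},\qquad
\gamma_*=\min\{\gin,\gout,\gal\},\quad \gamma=\min\{\gamma_*,\tfrac12\}.
\]
For $c>d/2$ this $\gamma$ agrees with \eqref{eq:known}.

\begin{theorem}[Order of the minimax risk]\label{thm:order}
For all $r_1\ge s$ and $r_2\in\mathbb R$,
\[
\Risk\asymp\psi_N:=\begin{cases}N^{-\gamma_*},&\gamma_*<1/2,\\ \sqrt{\log N/N},&\gamma_*=1/2,\\ N^{-1/2},&\gamma_*>1/2.\end{cases}
\]
\end{theorem}

To describe the constant, call a measurable function $U$ from $(0,\infty)$ to the positive semidefinite $p\times p$ matrices \emph{feasible} if $\int x^{2c}U(x)\,\mu(dx)\preceq\D_p^{-2c'}$. Let
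\begin{equation}\label{eq:V}
\sV(a,c;a',c'):=\sup_{p\ge1}\ \sup_{U\text{ feasible}}\Big\|\D_p^{c'-a'}\int x^{2(c-a)}\phi(U(x))\,\mu(dx)\ \D_p^{c'-a'}\Big\|,
\end{equation}
and set
\[
\sC_{\rm in}^2:=\begin{cases}R^{2-4\gamma}\,\sV(a,c;a',c'),&\gin=\gamma<1/2,\\ \omega d/\rho,&\gin=\gamma=1/2,\\ 0,&\gin>\gamma.\end{cases}
\]
Define $\sC_{\rm out}$ by exchanging $(a,c,\rho,\gin)$ with $(a',c',\rho',\gout)$. Finally, let $\sC_0:=\E\|\D^{c'-a'}G\D^{c-a}\|$ if $\gamma_*>1/2$, and $\sC_0:=0$ otherwise.

\begin{theorem}[Exact constant and adaptation]\label{thm:exact}
Assume $c>0$ and $\gal>\gamma$; both hold whenever $r_1-s\ge d/2$. Then
\[
\lim_{N\to\infty}\Risk/\psi_N=\sC:=\max\{\sC_0,\sC_{\rm in},\sC_{\rm out}\}\in(0,\infty).
\]
Moreover, there is an estimator $\widehat\A$, depending only on the data and on $d,r_1,r_2$, such that for all $s<r_1-d/2$, $s'\in\mathbb R$, $t>s$, $t'>s'$ and $R>0$,
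\[
\sup_{\A\in\mathcal O(s,s',R)}\E\,\|\widehat\A-\A\|_{H^t\to H^{-t'}}=(1+o(1))\,\Risk .
\]
\end{theorem}

\begin{proof}[Proof of Theorems \ref{thm:order} and \ref{thm:exact}]
Propositions~\ref{prop:order} and~\ref{prop:lower} give Theorem~\ref{thm:order}. Under the assumptions of Theorem~\ref{thm:exact}, they also give $\sC\le\liminf\Risk/\psi_N<\infty$. Proposition~\ref{prop:exact} supplies the matching upper bound and the adaptive estimator. The limit is positive by Theorem~\ref{thm:order}.
\end{proof}

The next theorem is proved in Section~\ref{sec:constant}.

\begin{theorem}[Comparison with Pinsker's constant]\label{thm:pinsker}
Let $a,a'>0$ and $c,c'\in\mathbb R$, with $2a<\rho=2c+d$. Then
\[
\sV(a,c;a',c')\ge\sP:=\frac{\rho}{\rho-2a}\Big(\frac{\omega d a}{\rho(\rho-a)}\Big)^{2a/\rho},
\]
with equality if and only if $c'\le a'$.
\end{theorem}

\begin{remark}[Examples]
When the input side dominates, Pinsker's constant is correct exactly for $t'\ge-r_2$. When the output side dominates, it is correct exactly for $t\ge r_1$. Take $d=1$, $s=s'=r_2=0$ and $r_1=2$. For $(t,t')=(2,\frac12)$, the example in \cite[Remark 5.2]{CS}, we obtain
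\[
\Risk\sim\sqrt5\,\big(\tfrac{2}{15\pi}\big)^{2/5}R^{1/5}N^{-2/5}.
\]
For $(t,t')=(\frac52,1)$ we obtain $\Risk\sim\sqrt{\log N/(5\pi N)}$. For $(t,t')=(1,\frac1{10})$ the output side dominates and the constant is strictly larger than Pinsker's.
\end{remark}

\begin{remark}[Rough inputs]
Let $s=s'=r_1=0$, so that a bounded operator on $L^2$ is probed with white noise. Let $t>d/2>t'$ and $r_2\ge d/2$. The formula in \eqref{eq:known} would predict the rate $N^{-1/2}$. The true rate is $N^{-t'/d}$, however smooth the observation noise is.
\end{remark}

\begin{remark}[Scope]
Theorem~\ref{thm:order} is unaffected by passing to equivalent Sobolev norms, whereas $\sC$ refers to the norms fixed above. When $c=0$ or $\gal=\gamma$ we determine only the order of the risk. Adaptation is proved for $c>d/2$. We do not address the computational questions studied in \cite{CS}.
\end{remark}

\section{Main ideas}\label{sec:ideas}

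We use three standard facts.
\begin{itemize}
\item[(G1)] If $G$ is $p\times n$ with $p\le n$, its singular values all lie within $\sqrt p+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ \cite[Theorem II.13]{DS}.
\item[(G2)] For deterministic $P,Q$, we have $(\E\|PGQ\|^4)^{1/4}\lesssim\|P\|_\HS\|Q\|+\|P\|\|Q\|_\HS$. This is Chevet's inequality \cite[Theorem 8.7.1]{V} combined with Gaussian concentration.
\item[(G3)] For a centered Gaussian vector $X$, a norm $|\cdot|$, a vector $z$ and $y>0$, we have $\Pb(|X+z|\le y)\le\Pb(|X|\le y)$ \cite{An}. Consequently $|X|$ increases stochastically with the covariance of $X$.
\end{itemize}

\subsection{Whitening and aliasing}\label{ssec:white}

Let $\Theta_{kl}=\lambda_k^{r_2}\langle\A\varphi_l,\varphi_k\rangle\lambda_l^{-r_1}$, $\Z_{li}=\lambda_l^{r_1}\langle u_i,\varphi_l\rangle$ and $\bF_{ki}=\lambda_k^{r_2}\langle f_i,\varphi_k\rangle$. The model becomes
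\[
\bF=\Theta\Z+\bG,
\]
where $\Z$ and $\bG$ are independent standard Gaussian arrays with $N$ columns. The norms defining the class and the loss are, respectively,
\[
\nn(\Theta):=\|\D^{c'}\Theta\D^c\|,\qquad \ell(\Theta):=\|\D^{c'-a'}\Theta\D^{c-a}\|\le\nn(\Theta).
\]
Neither increases under restriction to a submatrix. From now on we estimate $\Theta$, subject to $\nn(\Theta)\le R$.

For $m\le N/16$, let $\Z_{\le m}$ consist of the first $m$ rows of $\Z$. Let $\Omega$ be the event that its singular values lie within $2\sqrt m$ of $\sqrt N$. By (G1), $\Pb(\Omega^c)\le2e^{-m/2}$. On $\Omega$ put $\bM=\Z_{\le m}^\top(\Z_{\le m}\Z_{\le m}^\top)^{-1}$. The singular values of $\sqrt N\bM$ lie within $4\sqrt{m/N}$ of $1$. Splitting $\Theta$ after column $m$, the least-squares estimate is
\begin{equation}\label{eq:LS}
\bY:=\bF\bM=\Theta_{\le m}+\bH+\Xi,\qquad \bH:=\Theta_{>m}\Z_{>m}\bM,\qquad\Xi:=\bG\bM .
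\end{equation}
We call $\bH$ the aliasing term. It is the omitted-variable term of \cite{CS}.

\begin{lemma}[Aliasing]\label{lem:alias}
Let $b_n^2=\sum_{l=1}^n\lambda_{m+l}^{-2c}$ for $n\le\infty$. On $\Omega$, for $I\subseteq\mathbb N$, $K\subseteq[m]$ and $\alpha\in\mathbb R$,
\[
\E\big[\|(\D^{c'}\bH\D^\alpha)_{I,K}\|^2\,\big|\,\Z_{\le m}\big]^{1/2}\lesssim N^{-1/2}\big(b_{|I|}\|\D_K^\alpha\|+\lambda_m^{-c}\|\D_K^\alpha\|_\HS\big).
\]
\end{lemma}

\begin{proof}
The matrix $P=(\D^{c'}\Theta)_{I,>m}$ has rank at most $|I|$. Since $\nn(\Theta)\le R$, its $l$-th singular value is at most $R\lambda_{m+l}^{-c}$. Apply (G2) with $G=\Z_{>m}$, using $\|\bM\|\le2/\sqrt N$.
\end{proof}

If $c<d/2$, then $b_n^2$ grows like $n^{1-2c/d}$, and this produces $\gal$. When aliasing is small, we condition on $\Z$ and regard $\Theta_{\le m}+\bH$ as the signal. The remaining noise $\Xi$ then has a known law and is almost white.

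\idea{I}{Aliasing either sets the rate or can be absorbed into the signal.}

\subsection{Localization on two strips}

Put $\bar\rho=\max\{\rho',d-2c,a'\}>0$, so that $a'/\bar\rho=\min\{\gout,\gal,1\}$. Define
\[
v_{j',j}:=N^{-1}\max\big\{2^{2j'c'_++j\rho},\ 2^{j'\bar\rho+2jc}\big\}.
\]
We have $b_{|\Lambda_{j'}|}^2\le\sum_{l\le|\Lambda_{j'}|}\lambda_l^{-2c}\lesssim2^{j'\bar\rho}$. Hence Lemma~\ref{lem:alias} for $\bH$ and (G2) for $\Xi$ give
\begin{equation}\label{eq:block}
\E\big[\nn\big((\bY-\Theta)_{(j',j)}\big)^2\mathbf 1_\Omega\big]\lesssim v_{j',j}\qquad\text{whenever }\Lambda_j\subseteq[m].
\end{equation}
The following lemma, proved in Appendix~\ref{app:sum}, adds up such bounds without losing a logarithm.

\begin{lemma}[Summation]\label{lem:sum}
There is $\kappa>0$ with the following property. Let $\bE$ be a random matrix with $\E\,\nn(\bE_{(j',j)})^2\le\min\{1,v_{j',j}\}$ for all $j,j'$. Let $J\ge0$, and suppose that $\bE_{(j',j)}=0$ whenever $\min\{j,j'\}<J$. Then $\E\,\ell(\bE)\lesssim2^{-\kappa J}\psi_N$.
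\end{lemma}

Thus only blocks with one low-frequency index affect the constant. Outside a small corner, they form two strips that share no row and no column.

\idea{II}{The errors on the two strips combine through their maximum.}

\subsection{Joint shrinkage of the rows of a strip}

The constraint $\nn(\Theta)\le R$ bounds the Gram matrix of a strip in the Loewner order. It allows the rows to be correlated in different ways at different frequencies, and the function $U$ in \eqref{eq:V} records these correlations. Shrinking singular values on a narrow frequency band achieves the error matrix $\phi(U)$ without knowledge of $U$.

\idea{III}{Singular value shrinkage controls the whole Gram matrix of the error, and hence its operator norm.}

\section{Minimax risk}\label{sec:risk}

\subsection{Minimax upper bounds}

All our estimators vanish on $\Omega^c$ and in the columns beyond $m$. In each case $m=N^{1-o(1)}$, so $\Omega^c$ contributes at most $2Re^{-m/2}=o(\psi_N)$ to the risk.

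\begin{proposition}[Upper bound on the order]\label{prop:order}
For all $c\ge0$, we have $\Risk\lesssim\psi_N$.
\end{proposition}

\begin{proof}
Let $J$ be the largest integer with $2^{Jd}\le N/16$, and let $m=2^{Jd}-1$. Keep the block $\bY_{(j',j)}$ if $j<J$ and $v_{j',j}\le1$, and set all other blocks to zero. The retained blocks satisfy \eqref{eq:block}. A discarded block has error at most $R$ in the norm $\nn$. It also has $v_{j',j}\gtrsim1$, because $v_{j',j}\ge2^{jd}/N$. Lemma~\ref{lem:sum}, with no vanishing blocks, completes the proof.
\end{proof}

For the exact constant, set
\begin{gather*}
J_0=\lfloor(\log N)^{1/3}\rfloor,\qquad J_1=\lfloor(\log N)^{2/3}\rfloor,\qquad J_2=\lfloor d^{-1}\log_2N\rfloor-J_1,\\
p=2^{J_0d}-1,\qquad q=2^{J_1d}-1,\qquad m=2^{J_2d}-1,\qquad\eta=2^{-J_1/4}.
\end{gather*}
Then $m=N^{1-o(1)}$ and $\sqrt{m/N}\le\eta^2$. For fixed $C,\epsilon>0$, we have $2^{CJ_0-\epsilon J_1}\to0$ and $2^{CJ_1}=N^{o(1)}$.

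Divide each $\Lambda_j$ with $j\ge J_1$ into $2^{J_0}$ intervals of equal length, called \emph{cells}. Uniformly over cells $K$ and $l,l'\in K$, we have $\lambda_l/\lambda_{l'}\to1$. For a matrix $X$, let $\mathcal S(X)=0$ if $\|X\|\le1+4\eta$. Otherwise let $\mathcal S(X)$ be obtained by replacing each nonzero singular value $\sigma$ of $X$ with $(\sigma-1/\sigma)_+$.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm: the adaptive estimator $\widehat\Theta$}
\smallskip\hrule\smallskip
\noindent On $\Omega$, compute $\bY$ from \eqref{eq:LS} and treat its blocks $(j',j)$, $j<J_2$, as follows.
\begin{enumerate}
\item \emph{Corner} ($j,j'<J_1$). Keep $\bY$ unchanged.
\item \emph{Input strip} ($j'<J_0$, $j\ge J_1$). For each cell $K\subseteq[m]$, put $\widehat\Theta_{[p],K}=\tau_K\mathcal S(\bY_{[p],K}/\tau_K)$, where $\tau_K=\sqrt{|K|/N}$.
\item \emph{Output strip} ($j<J_0$, $j'\ge J_1$). For each cell $K$, put $\widehat\Theta_{K,[p]}=\tau_K\mathcal S(\bY_{K,[p]}/\tau_K)$.
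\item \emph{Interior} (all other blocks). Keep $\bY_{(j',j)}$ if its norm exceeds $\tau_{j',j}=8(|\Lambda_j|^{1/2}+|\Lambda_{j'}|^{1/2})/\sqrt N$, and set it to zero otherwise.
\end{enumerate}
The operator $\widehat\A$ has matrix $\D^{-r_2}\widehat\Theta\D^{r_1}$ in the basis $(\varphi_k)$.
\smallskip\hrule\medskip

\begin{proposition}[Sharp upper bound]\label{prop:exact}
If $c>d/2$, then $\sup_{\nn(\Theta)\le R}\E\,\ell(\widehat\Theta-\Theta)\le(\sC+o(1))\psi_N$. If $0<c\le d/2$ and $\gal>\gamma$, the same bound holds for a modified estimator that depends on the parameters.
\end{proposition}

\begin{proof}
\emph{Step 1: conditional risk.} Condition on $\Z$, assume $\Omega$ holds, and put $\bT=\Theta_{\le m}+\bH$. Let $\ell_0,\ell_{\rm in},\ell_{\rm out},\ell_{\rm int}$ be the $\ell$-norms of the restrictions of $\widehat\Theta-\bT$ to the four regions. Since the strips share no row or column,
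\[
\ell(\widehat\Theta-\Theta)\le\ell(\Theta_{>m})+\ell(\bH)+\ell_0+\max\{\ell_{\rm in},\ell_{\rm out}\}+\ell_{\rm int}.
\]
The first term is at most $R\lambda_m^{-a}=o(\psi_N)$, because $a/d>\gin$ when $c>0$. The error in the corner is $\Xi_{[q],[q]}$, so (G3) gives
\[
\E[\ell_0\mid\Z]\le(1+4\eta^2)N^{-1/2}\,\E\|\D_q^{c'-a'}G\D_q^{c-a}\|.
\]
The last expectation is at most $\sC_0$ if $\gamma_*>1/2$. By (G2), it is $O(\sqrt{J_1})$ if $\gamma_*=1/2$ and at most $N^{o(1)}$ if $\gamma_*<1/2$. Thus $\E[\ell_0\mid\Z]\le(\sC_0+o(1))\psi_N$ in all cases.

Apply Lemmas~\ref{lem:strip} and~\ref{lem:int} below with $\theta=1+\nn(\bH)/R$. At most one of $\sC_0$ and $\max\{\sC_{\rm in},\sC_{\rm out}\}$ is nonzero, and so
\[
\E[\ell(\widehat\Theta-\Theta)\mid\Z]\le\theta(\sC+o(1))\psi_N+\ell(\bH).
\]
It remains to show that
\begin{equation}\label{eq:Hsmall}
\E[\nn(\bH)\mathbf 1_\Omega]=o(1),\qquad\E[\ell(\bH)\mathbf 1_\Omega]=o(\psi_N).
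\end{equation}

\emph{Step 2: the case $c>d/2$.} Here $b_\infty\lesssim m^{1/2-c/d}$. For $\alpha\in\{0,a\}$, Lemma~\ref{lem:alias} gives
\[
\E\big[\|\D^{c'}\bH\D^{c-\alpha}\|\mathbf 1_\Omega\big]\lesssim\sqrt{m/N}\;m^{-\min\{c,\alpha\}/d}.
\]
Since $a/d>\gin$ and $c/d>1/2$, this proves \eqref{eq:Hsmall}.

\emph{Step 3: the case $0<c\le d/2$.} Since $\gal>\gamma$, we can choose $\epsilon\in(0,c)$ and $\beta$ such that
\[
\gamma/a'<\beta<1/\delta,\qquad\delta:=d-2c+2\epsilon .
\]
We modify the estimator in two places. In the interior, keep exactly the blocks with $v_{j',j}\le1$. By \eqref{eq:block} and Lemma~\ref{lem:sum}, the risk there, measured against $\Theta$, is $O(2^{-\kappa J_0}\psi_N)$. In the output strip, discard the scales with $2^{j'}>N^\beta$. This costs $O(N^{-\beta a'})=o(\psi_N)$. Step 1 applies to the three remaining rectangles, with $\bH$ restricted to their union. It therefore suffices to prove \eqref{eq:Hsmall} on each of them.

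The corner and the input strip lie in $[q]\times[m]$, and $b_q\le\sqrt q\,\lambda_m^{-c}$. On this rectangle, Lemma~\ref{lem:alias} bounds the first expectation in \eqref{eq:Hsmall} by $O(\sqrt{m/N})$ and the second by
\[
N^{-1/2+o(1)}\lambda_m^{-c}\|\D_m^{c-a}\|_\HS\le N^{o(1)}\max\{N^{-1/2-c/d},N^{-a/d}\}=o(\psi_N).
\]
For the output strip, use $\lambda_{m+l}^{-2c}\le\lambda_m^{-2\epsilon}\lambda_l^{-2(c-\epsilon)}$ to get $b_{|\Lambda_{j'}|}\lesssim\lambda_m^{-\epsilon}2^{j'\delta/2}$. Apply Lemma~\ref{lem:alias} to $\Lambda_{j'}\times[p]$ and sum over $2^{j'}\le N^\beta$. The two expectations are at most
\[
N^{-1/2+\beta\delta/2-\epsilon/d+o(1)}\qquad\text{and}\qquad N^{-1/2+\beta(\delta/2-a')_+-\epsilon/d+o(1)} .
\]
These are $o(1)$ and $o(\psi_N)$, since $\beta\delta<1$ and $\beta(\delta/2-a')_+\le1/2-\gamma$.
\end{proof}

The two lemmas used in Step 1 are proved in Appendices~\ref{app:strip} and~\ref{app:int}. Their $o(1)$ terms are uniform in $\theta\ge1$ and in the realization of $\Z$ on $\Omega$.

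\begin{lemma}[Strips]\label{lem:strip}
Under the assumptions of Theorem~\ref{thm:exact}, suppose that the restriction of $\bT$ to the input strip has $\nn$-norm at most $\theta R$. Then
\[
\E\big[(\ell_{\rm in}^2-\theta^2\sC_{\rm in}^2\psi_N^2)_+\,\big|\,\Z\big]\le o(1)\,\theta^2\psi_N^2 .
\]
The same holds for the output strip with $\sC_{\rm out}$, also when that strip is cut off at some scale.
\end{lemma}

\begin{lemma}[Interior]\label{lem:int}
If $\nn(\bT)\le\theta R$, then $\E[\ell_{\rm int}\mid\Z]\le o(1)\,\theta\psi_N$.
\end{lemma}

\subsection{Minimax lower bounds}

\begin{proposition}[Lower bounds]\label{prop:lower}
If $c>0$, then $\liminf\Risk/\psi_N\ge\sC$. For all $c\ge0$, we have $\Risk\gtrsim\psi_N$.
\end{proposition}

The proof uses four Gaussian priors, through the following lemma.

\begin{lemma}[Gaussian priors]\label{lem:prior}
Let $\Theta$ be a centered Gaussian matrix, independent of $(\Z,\bG)$ and supported on finitely many rows and the first $n$ columns. Let $\Sigma$ be its covariance as a vector, and put $\bE_*=\Theta-\E[\Theta\mid\Z,\bF]$. For $y,\nu>0$,
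\begin{align}
\Risk&\ge\E\min\{\ell(\bE_*),y\}-y\,\Pb(\nn(\Theta)>R),\label{eq:prior1}\\
\E\min\{\ell(\bE_*),y\}&\ge\Pb(\|\Z_{\le n}\|^2\le\nu)\ \E\min\{\ell(\bE),y\},\qquad\bE\sim\mathcal N(0,\phi(\nu\Sigma)/\nu).\label{eq:prior2}
\end{align}
\end{lemma}

\begin{proof}
Restrict any estimator to a finite rectangle containing the support of the prior. Its maximal risk is at least $\E\min\{\ell(\widehat\Theta-\Theta),y\}-y\,\Pb(\nn(\Theta)>R)$. Given the data, $\bE_*$ is centered Gaussian, so (G3) gives \eqref{eq:prior1}. Its conditional covariance is
\[
\Sigma^{1/2}\big(I+\Sigma^{1/2}(\Z_{\le n}\Z_{\le n}^\top\otimes I)\Sigma^{1/2}\big)^{-1}\Sigma^{1/2}.
\]
This dominates $\phi(\nu\Sigma)/\nu$ when $\|\Z_{\le n}\|^2\le\nu$, and (G3) gives \eqref{eq:prior2}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
First let $c>0$, and take $\nu=(1+\epsilon)N$ with $\epsilon>0$ fixed. In Cases 1--3 we have $n=o(N)$, so $\Pb(\|\Z_{\le n}\|^2\le\nu)\to1$ by (G1).

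\paragraph{Case 1: $\gamma_*>1/2$.} Fix an integer $n$ and $\xi>0$. Let the entries in $[n]\times[n]$ be independent $\mathcal N(0,\xi/\nu)$. Then $\nn(\Theta)\to0$ in probability. Lemma~\ref{lem:prior} with $y=y_0/\sqrt\nu$ gives
\[
\liminf\Risk/\psi_\nu\ge\E\min\big\{\phi(\xi)^{1/2}\|\D_n^{c'-a'}G\D_n^{c-a}\|,\,y_0\big\}.
\]
The right side increases to $\sC_0$ as $y_0,\xi,n\to\infty$.

\paragraph{Case 2: $\gin=\gamma=1/2$.} Let $n=\lfloor(\nu/\log\nu)^{d/\rho}\rfloor$, and let $\Theta_{11},\dots,\Theta_{1n}$ be independent $\mathcal N(0,\xi/\nu)$. Then $\E\,\nn(\Theta)^2\lesssim\xi n^{\rho/d}/\nu\to0$. Since $2(c-a)=-d$,
\[
\ell(\bE)^2=\frac{\phi(\xi)}{\nu}\sum_{l\le n}\lambda_l^{-d}g_l^2,
\]
with independent standard Gaussians $g_l$. The sum has bounded variance and mean $(1+o(1))(\omega d/\rho)\log\nu$. Lemma~\ref{lem:prior} with $y=\sC_{\rm in}\psi_\nu$, followed by $\xi\to\infty$, gives $\liminf\Risk/\psi_\nu\ge\sC_{\rm in}$.

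\paragraph{Case 3: $\gin=\gamma<1/2$.} In this case $p$ denotes a fixed integer. By monotone convergence, the supremum in \eqref{eq:V} may be restricted to bounded $U$, with compact support in $(0,\infty)$, that satisfy the constraint strictly. Fix such a $U$, and let $V$ be the value of the norm in \eqref{eq:V}. Put
\begin{equation}\label{eq:rescale}
L=(R^2\nu)^{1/\rho},\qquad X_l=\{x>0:\ l-1<\omega(Lx)^d\le l\}.
\end{equation}
Then $\mu(X_l)=L^{-d}$, and $\lambda_l/(Lx)\to1$ uniformly for $x\in X_l$ as $l\to\infty$. Let $U_l$ be the $\mu$-average of $U$ on $X_l$. The resulting step functions converge to $U$ boundedly and almost everywhere, and are supported in a fixed compact subset of $(0,\infty)$.

Let the columns $\Theta_l\in\mathbb R^p$ be independent $\mathcal N(0,U_l/\nu)$. Then $n=O(L^d)=o(N)$, and the columns $\bE_l$ are independent $\mathcal N(0,\phi(U_l)/\nu)$. In probability,
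\[
\sum_l\lambda_l^{2c}\Theta_l\Theta_l^\top\to R^2\!\int x^{2c}U\,d\mu,\qquad
L^{2a}\sum_l\lambda_l^{2(c-a)}\bE_l\bE_l^\top\to R^2\!\int x^{2(c-a)}\phi(U)\,d\mu .
\]
Indeed, the means converge by bounded convergence, and each entry is a sum of $O(L^d)$ independent terms of variance $O(L^{-2d})$. The first limit and strict feasibility give $\Pb(\nn(\Theta)>R)\to0$. The second gives $\ell(\bE)/\psi_\nu\to R^{1-2\gamma}\sqrt V$ in probability. Apply Lemma~\ref{lem:prior} with $y=R^{1-2\gamma}\sqrt V\psi_\nu$ and take the supremum over $p$ and $U$. This gives $\liminf\Risk/\psi_\nu\ge\sC_{\rm in}$.

\medskip
Transposing the priors of Cases 2 and 3, and exchanging primed and unprimed parameters, gives the bound $\sC_{\rm out}$. The number of columns is then fixed. Letting $\epsilon\to0$ proves the first assertion.

If $c=0$, take $\nu=9N$, so that $\Pb(\|\Z_{\le n}\|^2\le\nu)\to1$ whenever $n\le N$. In Case 3, fix one $U$ with $V>0$ and decrease $R$ until $n\le N$; this can only decrease $\Risk$. For every $c\ge0$ we have now shown $\Risk\gtrsim\psi_N$ when $\gamma_*>1/2$, $\gin=\gamma$ or $\gout=\gamma$. One case is left.

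\paragraph{Case 4: $\gal=\gamma$.} Here $c<d/2$. Let $h_*=\lfloor\frac{2c}{d-2c}\log_2N\rfloor$. Let $I_0,\dots,I_{h_*}$ be consecutive integer intervals, starting at $2$, of lengths $n_h=16N2^h$. Then $n_{h_*}\asymp N^{d/(d-2c)}$, and $\lambda_l\lesssim n_h^{1/d}$ on $I_h$. For a small constant $\epsilon>0$, let $B=\D^{c'}\Theta\D^c$ have independent entries
\[
B_{k1}\sim\mathcal N(0,\epsilon^2n_h^{-2c/d}/N),\qquad B_{kl}\sim\mathcal N(0,\epsilon^2/n_h),\qquad k,l\in I_h,
\]
and zeros elsewhere. The first column has expected squared norm $\epsilon^2N^{-1}\sum_hn_h^{1-2c/d}\lesssim\epsilon^2$. The rest of $B$ is block diagonal, and by (G1) it has norm at most $3\epsilon$ with probability tending to one. Fix $\epsilon$ so small that $\Pb(\|B\|>R)\le1/24$ for large $N$.

Let $z_l\in\mathbb R^N$ be row $l$ of $\Z$. By (G1), with probability tending to one,
\[
\|z_1\|^2\le2N\qquad\text{and}\qquad\sum_{l\in I_h}z_lz_l^\top\succeq\frac{n_h}{4}I\quad\text{for all }h.
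\]
Condition on such a $\Z$. The rows of the model are independent. For $k\in I_h$, row $k$ of $\D^{c'}\bF$ equals $B_{k1}z_1$ plus an independent Gaussian vector with covariance
\[
\Gamma_k\succeq\frac{\epsilon^2}{n_h}\sum_{l\in I_h}\lambda_l^{-2c}z_lz_l^\top\succeq C^{-1}n_h^{-2c/d}I .
\]
The posterior variance of $B_{k1}$ is therefore $(\epsilon^{-2}Nn_h^{2c/d}+z_1^\top\Gamma_k^{-1}z_1)^{-1}\gtrsim n_h^{-2c/d}/N$. Keeping only the first column of $\bE_*$, we find $\ell(\bE_*)^2\ge Q$, where $Q$ is a nonnegative Gaussian quadratic form with
\[
\E[Q\mid\Z]\gtrsim\frac1N\sum_{h=0}^{h_*}n_h^{-2c/d}\sum_{k\in I_h}\lambda_k^{-2a'} .
\]
If $\gal<1/2$, the term $h=h_*$ contributes at least a multiple of $n_{h_*}^{-2a'/d}\asymp N^{-2\gal}$. If $\gal=1/2$ and $c>0$, there are $\asymp\log N$ terms, each contributing $\gtrsim1/N$. If $\gal=1/2$ and $c=0$, the single term contributes $\asymp N^{-1}\sum_{k=2}^{16N+1}k^{-1}$. In each case $\E[Q\mid\Z]\gtrsim\psi_N^2$.

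Since $\E[Q^2\mid\Z]\le3\E[Q\mid\Z]^2$, the Paley--Zygmund inequality shows that $Q$ exceeds half its mean with conditional probability at least $1/12$. Taking $y$ to be a small multiple of $\psi_N$ in \eqref{eq:prior1} gives $\Risk\ge(1/24-o(1))y$.
\end{proof}

\section{The variational constant}\label{sec:constant}

We first recall Pinsker's scalar calculation \cite{P}, and then decide when further rows improve on it.

\begin{proof}[Proof of Theorem \ref{thm:pinsker}]
\emph{Step 1: the scalar profile.} Define
\[
x_0^\rho=\frac{\rho(\rho-a)}{\omega da},\qquad U_0(x)=\big((x_0/x)^a-1\big)_+,\qquad h(x)=\phi(U_0(x))=\big(1-(x/x_0)^a\big)_+ .
\]
Direct integration gives $\int x^{2c}U_0\,d\mu=1$ and $\int x^{2(c-a)}h\,d\mu=\frac{\rho}{\rho-2a}x_0^{-2a}=\sP$. Taking $p=1$ in \eqref{eq:V} shows that $\sV\ge\sP$. The identity $h=(1-h)^2U_0+h^2$ also gives
\[
\sP=x_0^{-2a}+v,\qquad v:=\int x^{2(c-a)}h^2\,d\mu .
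\]

\emph{Step 2: the case $c'\le a'$.} For $U\succeq0$ we have $\phi(U)\preceq(1-h)^2U+h^2I$, as one checks on each eigenvalue. Also $x^{-2a}(1-h)^2\le x_0^{-2a}$. For feasible $U$, the matrix in \eqref{eq:V} is thus bounded above by
\[
x_0^{-2a}\D_p^{-2a'}+v\,\D_p^{2(c'-a')}\preceq\sP I .
\]

\emph{Step 3: the case $c'>a'$.} Let $\pi$ be the probability measure $x^{2c}U_0\,d\mu$. Let $\chi=1$ below its median and $\chi=-1$ above it. With coordinate vectors $e_1,e_p\in\mathbb R^p$, $p\ge2$, take
\[
U(x)=U_0(x)\,z(x)z(x)^\top,\qquad z(x)=e_1+\chi(x)\lambda_p^{-c'}e_p .
\]
Then $\int x^{2c}U\,d\mu=e_1e_1^\top+\lambda_p^{-2c'}e_pe_p^\top$, so $U$ is feasible. Moreover,
\[
\phi(U)=\frac{U_0}{1+(1+\lambda_p^{-2c'})U_0}\,zz^\top .
\]
Let $M$ be the matrix in \eqref{eq:V}. We have $\sP(1-\lambda_p^{-2c'})\le M_{11}\le\sP$. By dominated convergence, as $p\to\infty$,
\[
\lambda_p^{a'}M_{1p}\to\int\chi\,x^{2(c-a)}h\,d\mu=x_0^{-a}\int\chi\,x^{-a}\,d\pi=:\beta .
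\]
Here $\beta>0$ because $x^{-a}$ is strictly decreasing. Since $M^2\preceq\|M\|M$,
\[
\|M\|\ge M_{11}+\frac{M_{1p}^2}{M_{11}}\ge\sP-\sP\lambda_p^{-2c'}+\frac{\beta^2+o(1)}{\sP}\lambda_p^{-2a'} .
\]
As $c'>a'$, this exceeds $\sP$ for large $p$.
\end{proof}

\appendix
\section{Auxiliary materials}\label{app}

\subsection{Summation over scales}\label{app:sum}

\begin{proof}[Proof of Lemma \ref{lem:sum}]
Let $(\alpha,\varrho)$ be $(a,\rho)$ or $(a',\bar\rho)$, so that $\varrho>0$ and $\alpha/\varrho\ge\min\{\gamma_*,1\}$. We claim that
\begin{equation}\label{eq:geom}
\sum_{j\ge0}2^{-2j\alpha}\min\{1,h2^{j\varrho}/N\}\lesssim h^{2\gamma}\psi_N^2\qquad\text{for all }h\ge1 .
\end{equation}
If $\gamma_*<1/2$, use $\alpha\ge\gamma\varrho$ and split the sum at $2^{j\varrho}=N/h$. Both parts are bounded by geometric series of order $(h/N)^{2\gamma}$. If $\gamma_*\ge1/2$, the sum is at most $h$ times its value for $h=1$. That value is $O(1/N)$ when $2\alpha>\varrho$. It is $O(\log N/N)$ when $2\alpha=\varrho$, which forces $\gamma_*=1/2$. This proves \eqref{eq:geom}.

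Write $\bE=\bE^1+\bE^2$, where $\bE^1$ consists of the blocks at which the first term in $v_{j',j}$ attains the maximum. Note that $\ell(\bE_{(j',j)})\lesssim2^{-j'a'-ja}\nn(\bE_{(j',j)})$. The squared norm of a row of blocks is at most the sum of their squared norms. So \eqref{eq:geom}, with $h=2^{2j'c'_+}$, bounds the expected $\ell$-norm of block row $j'$ of $\bE^1$ by $C2^{-j'(a'-2\gamma c'_+)}\psi_N$. In the same way, block column $j$ of $\bE^2$ has expected $\ell$-norm at most $C2^{-j(a-2\gamma c)}\psi_N$.

Let $\kappa=\min\{a'-2\gamma c'_+,\,a-2\gamma c\}$. It is positive because $a'>0$, $a'\ge\gamma(2c'+d)$ and $a\ge\gamma(2c+d)$. Summing over $j'\ge J$ and over $j\ge J$ proves the lemma.
\end{proof}

\subsection{Shrinkage on one cell}

\begin{lemma}[Pathwise oracle inequality]\label{lem:cell}
Let $n$ be the size of a cell, let $T$ be a deterministic $p\times n$ matrix, and put $U=TT^\top$. Let $W=n^{-1/2}PGQ$, where $P,Q$ are square matrices with singular values within $4\eta^2$ of $1$. Then $E=\mathcal S(T+W)-T$ satisfies
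\[
EE^\top\preceq\phi(U)+\zeta I
\]
for a random variable $\zeta\ge0$ with $\E\zeta\lesssim\sqrt\eta\,\min\{1,\|U\|\}+e^{-\eta^2n/16}$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto the row space of $T$, which has dimension at most $p$. Let $\mathcal G$ be the event that $\|W\Pi\|\le\eta$ and that the singular values of $W$ lie within $\eta$ of $1$. Since $n\ge2^{J_1-J_0}$, we have $\sqrt{p/n}=o(\eta)$. Apply (G1), with $x=\eta\sqrt n/2$, to $G$ and to its restriction to the range of $Q\Pi$. This gives $\Pb(\mathcal G^c)\le4e^{-\eta^2n/8}$.

Put $X=T+W$. We always have $\|\mathcal S(X)-X\|\le2$. On $\mathcal G^c$ we may therefore take $\zeta=(2+\|W\|)^2$. By Cauchy--Schwarz and (G2), this contributes $O(e^{-\eta^2n/16})$ to $\E\zeta$.

On $\mathcal G$, let $W_1=W(I-\Pi)$ and $W_0=(W_1W_1^\top)^{-1/2}W_1$. Then
\[
W_0W_0^\top=I,\qquad W_0T^\top=0,\qquad\|W-W_0\|\le3\eta .
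\]
Hence $X_0=T+W_0$ satisfies $X_0X_0^\top=I+U$ and $\|X-X_0\|\le3\eta$. Write $u=\min\{1,\|U\|\}$.

If $\|X\|\le1+4\eta$, then $\|U\|\lesssim\eta$ and $E=-T$. So $EE^\top=U\preceq\phi(U)+\|U\|^2I\preceq\phi(U)+C\eta uI$.

If $\|X\|>1+4\eta$, then $\|X_0\|>1+\eta$, and so $u\ge\eta$. The derivative of the map $F(Y)=(YY^\top)^{-1}Y$ has norm at most $3\sigma_{\min}(Y)^{-2}$. On the segment from $X_0$ to $X$ we have $\sigma_{\min}\ge1-3\eta$. Thus $\|F(X)-F(X_0)\|\lesssim\eta$. The same bound on $\sigma_{\min}(X)$ gives $\|\mathcal S(X)-(X-F(X))\|\lesssim\eta$. Consequently $\|E-E_0\|\lesssim\eta$, where
\[
E_0=X_0-F(X_0)-T=\phi(U)W_0-(I+U)^{-1}T .
\]
Now $E_0E_0^\top=\phi(U)^2+(I+U)^{-2}U=\phi(U)$, and in particular $\|E_0\|\le\sqrt u$. It follows that
\[
\|EE^\top-\phi(U)\|\lesssim\eta\sqrt u+\eta^2\lesssim\sqrt\eta\,u. \qedhere
\]
\end{proof}

\subsection{The strips}\label{app:strip}

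\begin{proof}[Proof of Lemma \ref{lem:strip}]
Given $\Z$, the rows of $\Xi$ are independent $\mathcal N(0,\bM^\top\bM)$. Hence both $\Xi_{[p],K}/\tau_K$ and $\Xi_{K,[p]}^\top/\tau_K$ have the law required in Lemma~\ref{lem:cell}. We treat the input strip. The argument does not use the sign of $c$ or the upper end of the strip, so it covers the output strip after transposition.

For a cell $K$, put
\[
U_K=\tau_K^{-2}\bT_{[p],K}\bT_{[p],K}^\top,\qquad g_K=\tau_K^2\max_{l\in K}\lambda_l^{2(c-a)} .
\]
Gram matrices add over disjoint sets of columns, so Lemma~\ref{lem:cell} gives
\begin{equation}\label{eq:oracle}
\ell_{\rm in}^2\le\mathcal Q+2^{CJ_0}\sum_Kg_K\zeta_K,\qquad\mathcal Q:=\Big\|\D_p^{c'-a'}\sum_Kg_K\phi(U_K)\,\D_p^{c'-a'}\Big\| .
\end{equation}
For $K\subseteq\Lambda_j$ we have $|K|\ge2^{jd-J_0}$, and therefore $\|U_K\|\le\theta^22^{CJ_0}N2^{-j\rho}$. Also $\sum_{K\subseteq\Lambda_j}g_K\asymp2^{j(\rho-2a)}/N$. Hence
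\begin{equation}\label{eq:crude}
\sum_{K\subseteq\Lambda_j}g_K\min\{1,\|U_K\|\}\le\theta^22^{CJ_0}\,2^{-2ja}\min\{1,2^{j\rho}/N\}.
\end{equation}
Let $S_N=\sum_{j\ge J_1}2^{-2ja}\min\{1,2^{j\rho}/N\}$. By \eqref{eq:geom}, $S_N\lesssim\psi_N^2$; for the output strip this uses $\rho'\le\bar\rho$. Since $\eta^2|K|\ge2^{j/4}$, the remainder in \eqref{eq:oracle} has conditional mean at most
\[
2^{CJ_0}\Big(\sqrt\eta\,\theta^2S_N+\frac1N\sum_{j\ge J_1}2^{j(\rho-2a)}e^{-2^{j/4}/16}\Big)=o(1)\,\theta^2\psi_N^2 .
\]
The quantity $\mathcal Q$ is deterministic given $\Z$. It remains to show that $\mathcal Q\le\theta^2(\sC_{\rm in}^2+o(1))\psi_N^2$.

\paragraph{Case 1: $\gin>\gamma$.} By \eqref{eq:crude}, $\mathcal Q\le\theta^22^{CJ_0}S_N$. If $2a>\rho$, then $S_N\lesssim2^{-J_1(2a-\rho)}/N$. Otherwise $\gamma<\gin\le1/2$ and $S_N\lesssim N^{-2\gin}\log N$. In both cases $2^{CJ_0}S_N=o(\psi_N^2)$.

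\paragraph{Case 2: $\gin=\gamma=1/2$.} Here $\gout\ge1/2$, so $c'<a'$ and $\|\D_p^{c'-a'}\|=1$. Put $j_*=\rho^{-1}\log_2N+J_1$. By \eqref{eq:crude} and $2a=\rho$, the scales $j>j_*$ contribute at most $\theta^22^{CJ_0-J_1\rho}/N$. Since $2(c-a)=-d$, the other scales contribute at most
\[
\sum_{J_1\le j\le j_*}\sum_{K\subseteq\Lambda_j}g_K\le\frac{1+o(1)}N\sum_{l<2^{(j_*+1)d}}\frac\omega l=(1+o(1))\frac{\omega d}\rho\,\frac{\log N}N .
\]

\paragraph{Case 3: $\gin=\gamma<1/2$.} Use \eqref{eq:rescale} with $\nu=N$. Set $U=U_K$ on $\bigcup_{l\in K}X_l$, and $U=0$ elsewhere. Let $\bT_l\in\mathbb R^p$ be the columns of the strip. The hypothesis says that $\sum_l\lambda_l^{2c}\bT_l\bT_l^\top\preceq\theta^2R^2\D_p^{-2c'}$. Since $\lambda_l$ is asymptotically constant on cells,
\[
\int x^{2c}U\,d\mu\preceq(1+o(1))NL^{-\rho}\sum_l\lambda_l^{2c}\bT_l\bT_l^\top\preceq(1+o(1))\,\theta^2\D_p^{-2c'} .
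\]
So $U/\vartheta$ is feasible for some $\vartheta=(1+o(1))\theta^2\ge1$. Similarly,
\[
\sum_Kg_K\phi(U_K)\preceq(1+o(1))\frac{L^{\rho-2a}}N\int x^{2(c-a)}\phi(U)\,d\mu .
\]
We have $\phi(U)\preceq\vartheta\,\phi(U/\vartheta)$ and $L^{\rho-2a}/N=R^{2-4\gamma}\psi_N^2$. The definition \eqref{eq:V} now gives $\mathcal Q\le(1+o(1))\theta^2\sC_{\rm in}^2\psi_N^2$. This suffices, because $\sC_{\rm in}<\infty$ by Propositions~\ref{prop:order} and~\ref{prop:lower}, whose proofs do not use the present lemma.
\end{proof}

\subsection{The interior}\label{app:int}

\begin{proof}[Proof of Lemma \ref{lem:int}]
Fix an interior block. Write $T$, $W$ and $E$ for the corresponding blocks of $\bT$, $\Xi$ and $\widehat\Theta-\bT$, and put $\tau=\tau_{j',j}$.

Suppose that $\|W\|\le\tau/2$. If the block is kept, then $\|E\|=\|W\|\le\tau/2\le\|T\|$. If it is discarded, then $\|E\|=\|T\|\le3\tau/2$. In both cases $\|E\|\lesssim\min\{\|T\|,\tau\}$.

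If instead $\|W\|>\tau/2$, then $\|E\|\le\tau+\|W\|\le3\|W\|$. By (G1) and $\|\bM\|\le2/\sqrt N$, this event has probability at most $2\exp(-2^{\max\{j,j'\}}/2)$. Cauchy--Schwarz and (G2) give
\[
\E[\|E\|^2\mid\Z]\lesssim\min\{\|T\|^2,\tau^2\}+\tau^2\exp(-2^{\max\{j,j'\}}/4).
\]
Multiply by $2^{2j'c'+2jc}$. We have
\[
2^{2j'c'+2jc}\|T\|^2\lesssim\theta^2,\qquad2^{2j'c'+2jc}\tau^2\lesssim v_{j',j},\qquad v_{j',j}\exp(-2^{\max\{j,j'\}}/4)\lesssim1 .
\]
Thus $\E[\nn(E)^2\mid\Z]\lesssim\theta^2\min\{1,v_{j',j}\}$. Every interior block has $\min\{j,j'\}\ge J_0$, so Lemma~\ref{lem:sum} gives $\E[\ell_{\rm int}\mid\Z]\lesssim2^{-\kappa J_0}\theta\psi_N$.
\end{proof}

\end{document}
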